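# Can Small Initialization Undo Adversarial Robustness?

Claude

*Autonomous unpublished manuscript*

## Abstract

On a mixture of $K$ Gaussians with orthonormal centers, a trained ReLU network averages the centers of each class and can be fooled by attacks of radius about $1/\sqrt K$. Min and Vidal (2024) proposed the polynomial ReLU (pReLU) activation as a remedy. They conjectured that gradient flow from a sufficiently small initialization then learns every center and tolerates attacks of constant radius. We show that, in their own data model and for every degree $p>2$, too small an initialization removes this benefit. As the initialization scale $\epsilon$ tends to zero, a wide pReLU network collapses to two neurons and reproduces the decision rule of the non-robust ReLU classifier. With the exponential or logistic loss it stays there until time $\exp(\epsilon^{-c})$ at least. With the squared hinge loss it stays there forever.

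## 1 Introduction

A training algorithm may miss a robust classifier even when the architecture can represent one. Vardi et al. (2022) and Frei et al. (2023) proved this for shallow ReLU networks on nearly orthogonal data. Min and Vidal (2024) attributed the failure to neurons that learn class averages instead of cluster centers, and Li et al. (2025) proved that such averaging occurs.

Min and Vidal also observed that, under the pReLU activation, small neurons are attracted to the individual centers. Their Conjecture 1 predicts that this alignment determines the trained network when the noise and the initialization are small and the sample, the width and the training time are large. A smaller initialization lengthens the alignment phase, so one would expect it to help.

**Paper contributions.** We prove that the opposite happens in the limit of vanishing initialization. The centers are exactly orthonormal, the clusters are equally likely, and the noise is isotropic and may be arbitrarily small. For every $p>2$ and every large width, we show the following.

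- With the exponential or logistic loss, the network is close to an explicit two-neuron classifier with robust radius $1/\sqrt K$, from time $2K\log(1/\epsilon)$ until time $\exp(\epsilon^{-c})$. The training time in the conjecture must therefore be exponential in a power of $1/\epsilon$.
- With the squared hinge loss, gradient flow converges to a global minimum that is close to the same classifier. No training time suffices.

**Relation to existing analysis of small initialization.** Early alignment was described by Maennel et al. (2018). Boursier and Flammarion (2025) quantified it and gave a three-point regression problem on which it prevents interpolation. The idea that the fastest-growing direction leaves the origin alone appears in Li et al. (2021), Kumar and Haupt (2025) and Kunin et al. (2025). Lyu et al. (2021) compare a wide network with a two-neuron one, and Cao et al. (2022) track neurons through their coefficients on the data. We use all these ideas. Our new ingredient is that Gaussian noise makes the first large neuron absorb every cluster of its class, although the centers are orthogonal. We also follow the flow through two successive escapes and far beyond them.

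**Paper organization.** Section 2 gives the setting and Section 3 the results. Section 4 explains the mechanism. All proofs are in the appendices.

**Notation.** We write $z_+=\max(z,0)$ and $[N]=\{1,\dots,N\}$. Norms are Euclidean. The coordinate of a vector $u$ along the center $\mu_k$ is $u[k]=\langle u,\mu_k\rangle$.

## 2 Problem Setting

**Data distribution.** Let $\mu_1,\dots,\mu_K\in\mathbb R^D$ be orthonormal, with $K<D$. Split $[K]$ into nonempty sets $\mathcal K_+,\mathcal K_-$ of sizes $K_+,K_-$, and put $\chi_k=\pm1$ for $k\in\mathcal K_\pm$. A sample consists of a uniform subclass $Z\in[K]$, the label $y=\chi_Z$, and
$$x=\mu_Z+\xi,\qquad \xi\sim\mathcal N(0,\nu^2I),\qquad \nu=\alpha/\sqrt D>0 .$$
We draw $n$ independent samples and let $I_k$ index those from subclass $k$.

**Shallow networks with pReLU activation.** For $p>2$, the network is
$$f_p(x;\theta)=\sum_{j=1}^h v_j\frac{\langle w_j,x\rangle_+^p}{\|w_j\|^{p-1}} .$$

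**Gradient flow training.** We run $\dot\theta=-\nabla\mathcal L$ on $\mathcal L=\frac1n\sum_i\ell(y_if_p(x_i;\theta))$. The loss $\ell(q)$ is the exponential loss $e^{-q}$, the logistic loss $2\log(1+e^{-q})$, or the squared hinge loss $\frac12(1-q)_+^2$. Constant factors only rescale time, and ours make $\psi:=-\ell'$ satisfy $\psi(0)=1$.

As in Min and Vidal (2024), the initialization is small and balanced:
$$w_j(0)=\epsilon w_{j0},\qquad v_j(0)=s_j\|w_j(0)\| .$$
The $w_{j0}$ are i.i.d., rotation invariant and almost surely nonzero. The $s_j$ are independent uniform signs.

## 3 Main Results on Adversarial Robustness

Let $\bar\mu_\pm=K_\pm^{-1/2}\sum_{k\in\mathcal K_\pm}\mu_k$. We compare two classifiers:
$$F^{(p)}(x)=\sum_{k=1}^K\chi_k\langle\mu_k,x\rangle_+^p,\qquad G^{(p)}(x)=\big\langle\sqrt{K_+}\,\bar\mu_+,x\big\rangle_+^p-\big\langle\sqrt{K_-}\,\bar\mu_-,x\big\rangle_+^p .$$
The first is the conjectured outcome of pReLU training. The second has the same sign everywhere as $G^{(1)}$, the averaging classifier associated with ReLU. For small noise, Min and Vidal (2024, Theorem 1 and Remark 2) show that the critical attack radii of $F^{(p)}$ and $G^{(1)}$ are $\sqrt2/2$ and $1/\sqrt K$.

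Put $\delta=\alpha+2\nu\sqrt{\log n}$. With high probability this bounds the norm of every noise vector.

**Assumption 1.** $\;n\ge(D/\alpha^2)^p$, $\ \delta\le\delta_0$, and $\ \delta^p\log(1/\nu)\le\delta_0$.

For fixed $D$, fixed $\tau\in(0,2)$ and small $\alpha$, this allows every $n$ between $(D/\alpha^2)^p$ and $\exp(\alpha^{-\tau})$.

**Theorem 1 (Non-robustness for exponentially long).** *Fix $p>2$, $K\ge2$ and $\eta\in(0,1)$. There are $\delta_0\in(0,\eta)$ and $h_0$, depending only on $(p,K,\eta)$, with the following property. Use the exponential or logistic loss, let Assumption 1 hold, and let $h\ge h_0$. With probability at least $1-\eta$ over the sample and $(w_{j0},s_j)_j$, there are $c_*,\epsilon_0>0$ such that for every $\epsilon<\epsilon_0$,*
$$\sup_{\|x\|\le1}\left|\frac{f_p(x;\theta(t))}{\log t}-G^{(p)}(x)\right|\le\eta\qquad\text{whenever}\quad 2K\log\frac1\epsilon\le t\le\exp(\epsilon^{-c_*}).$$
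*The exponent $c_*$ depends on the sample, but not on the width or the initialization.*

**Theorem 2 (Non-robustness forever).** *Use the squared hinge loss in the setting of Theorem 1, and assume also that $\delta^p\le\delta_0\nu^{p-1}$. With probability at least $1-\eta$ there is $\epsilon_0>0$ such that, for every $\epsilon<\epsilon_0$, $\theta(t)$ converges to a point of zero loss and*
$$\sup_{\|x\|\le1}\big|f_p(x;\theta(t))-G^{(p)}(x)\big|\le\eta\qquad\text{whenever}\quad 2K\log\frac1\epsilon\le t\le\infty .$$

The additional condition holds in the range of $n$ described above when $\tau<2/p$.

These networks generalize, but they fall to the attack that Min and Vidal designed against ReLU.

**Corollary 1.** *Let $\rho\in(0,1]$ and $d_0=K^{-1/2}\sum_k\chi_k\mu_k$. If $\eta$ is small enough in terms of $(p,K,\rho)$, every network $f=f_p(\cdot;\theta(t))$ covered by Theorem 1 or 2 satisfies*
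$$\mathbb P_{(x,y)}\Big(yf(x)>0\ \text{ and }\ yf\big(x-\tfrac{y(1+\rho)}{\sqrt K}d_0\big)<0\Big)\ge1-n^{-2},$$
$$\inf_{c>0}\ \sup_{\|x\|=1}\big|cf(x)-F^{(p)}(x)\big|\ \ge\ (1-2/K)^p-K(2/K)^p .$$

The last quantity on the left is the distance that Conjecture 1 predicts to be small. It never exceeds $1$, as $c\to0$ shows, and our lower bound tends to $1$ as $K$ grows.

**Remark 1 (Scope).** For small $\eta$, the training loss in Theorem 1 falls to $\exp(-\frac12\epsilon^{-c_*})$ while the network remains non-robust. The theorem says nothing about later times. If the conjecture lets the training time depend arbitrarily on $\epsilon$, then Theorem 1 is a lower bound on that time and not a disproof. Theorem 2 excludes all later times, but for a loss that the conjecture does not consider. We do not quantify $\epsilon_0$, and we expect it to lie far below the scale used in the experiments of Min and Vidal.

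**Comparison with prior work.** Min and Vidal (2025) prove that gradient flow on a pReLU network finds an optimally robust classifier on this mixture, under conditions on the initialization. As we understand that result, it ties the initialization scale to the noise level and does not cover $\epsilon\to0$ with the sample fixed. For the losses studied here, our theorems show that a guarantee of robustness after polynomial training time needs a *lower* bound on $\epsilon$.

The negative results of Frei et al. (2023) and Li et al. (2025) concern ReLU. Smorodinsky et al. (2026) prove that the robustness margin of a two-neuron ReLU network on two points converges at rate $\Theta(1/\log t)$. In Theorem 1 the network is arbitrarily wide, and its robust radius stays a factor of order $\sqrt K$ below that of $F^{(p)}$ throughout the time window.

## 4 Discussion on Gradient Flow Training

### 4.1 Masses and directions

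Call $a_j=\|w_j\|^2$ the *mass* of neuron $j$ and $u_j=w_j/\|w_j\|$ its *direction*. For weights $\lambda\in\mathbb R^n_{\ge0}$ and a sign $s$, let
$$\Phi_\lambda(u)=\sum_i\lambda_iy_i\langle u,x_i\rangle_+^p,\qquad V^s_\lambda(u)=s\big(\nabla\Phi_\lambda(u)-p\Phi_\lambda(u)u\big).$$
On the unit sphere, $V^s_\lambda$ is the spherical gradient of $s\Phi_\lambda$.

**Lemma 1.** *Let $\lambda_i(t)=\frac1n\psi(y_if_p(x_i;\theta(t)))$. For small $\epsilon$, the flow exists for all time, $\sum_i\lambda_i\le2$, and $f_p(x)=\sum_js_ja_j\langle u_j,x\rangle_+^p$. A neuron of sign $s$ obeys*
$$\dot a=2sa\,\Phi_{\lambda(t)}(u),\qquad \dot u=V^s_{\lambda(t)}(u).\tag{1}$$

While the network is small, neurons gather near the centers, as Min and Vidal predict. The masses near $\mu_k$ then grow like $\epsilon^2e^{2\gamma_kt}$ for some rate $\gamma_k\approx1/K$. On their simplified dataset, which consists of the centers themselves, all the rates are equal. On a random sample they are almost surely distinct.

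Over a time of order $\log(1/\epsilon)$, a difference in rates separates the masses by a power of $\epsilon$. So only one group of neurons becomes large in each class, and it is so tightly aligned that it acts as a single neuron.

### 4.2 Noise pulls a neuron toward the rest of its class

Without noise, a neuron at $\mu_k$ receives no gradient from the other subclasses. With noise, about half of their points activate it. We need this weak attraction to dominate the fluctuations caused by all the other points.

**Lemma 2 (Regular samples).** *Under Assumption 1 with $\delta_0$ small, the following hold with probability at least $1-\frac1n-e^{-1/(2\nu^2)}$, for all $i,k,l$, all unit vectors $u$ and all $z\in\mathbb R$. Here $C=C(p,K)$.*

- **(S1)** $\|\xi_i\|\le\delta$ and $\big||I_k|/n-1/K\big|\le\delta$.
- **(S2)** *At least $n/(10K)$ indices $i\in I_k$ have $\langle u,\xi_i\rangle\ge\nu$.*
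- **(S3)** *If $u[l]=0$, then $\big|\frac1n\sum_{i\in I_k}\mathbb 1_{\langle u,\xi_i\rangle\ge z}\,\xi_i[l]\big|\le2\delta\nu^{p-1}$.*
- **(S4)** $\frac1n\sum_i|\langle u,\xi_i\rangle|^{p-1}\le C\nu^{p-1}$.

**Lemma 3 (Attraction by noise).** *Assume (S1)–(S4) with $\delta$ small. Let $l\in\mathcal K_s$, let $u$ be a unit vector with $u[l]=0$, and suppose $n\lambda_i\ge\frac14$ on $I_l$. For any monotone functions $\phi_1,\dots,\phi_K:\mathbb R\to[0,3]$,*
$$V^s_\lambda(u)[l]\ge c\,\nu^{p-1}-p\delta\,\mathrm{Err},\qquad \mathrm{Err}=\sum_k\sum_{i\in I_k}\Big|\lambda_i-\frac{\phi_k(\langle u,\xi_i\rangle)}n\Big|\langle u,x_i\rangle_+^{p-1},$$
*where $c=c(p,K)>0$.*

When a single neuron determines the weights, $\mathrm{Err}$ is small, so that neuron never loses contact with a subclass of its class. As it fits its first subclass, the weights there decay and the others pull it toward $\bar\mu_s$. This takes much less time than $\log(1/\epsilon)$. The whole class is therefore fitted before the specialized neurons have grown, and almost no gradient is left for them.

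## 5 Conclusion

Alignment with the subclass centers does not by itself make a pReLU network robust. The aligned neurons must also become large at comparable times, and a vanishing initialization prevents this on a noisy sample. It remains to locate the scale $\epsilon_0$ at which the benefit of pReLU is lost, and to determine the best exponent in Theorem 1.

## A Proofs for Lemmas 1–3

**Conventions for all appendices.** The constants $c,C$ and those in $O(\cdot)$ depend only on $(p,K)$. We first choose a small $r=r(p,K)$, then a small $\beta=\beta(p,K,\eta)$, and then $\delta_0$ small in terms of all of these. After that we fix the sample and $(w_{j0},s_j)_j$ and let $\epsilon\to0$.

The symbol $o(\cdot)$ refers to this limit, uniformly in $t$. Constants $M$ may depend on the sample and on $\beta$, but not on the width or the initialization. Constants may change from line to line.

**Proof of Lemma 1.** Differentiation gives
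$$\dot v_j=\|w_j\|\Phi_\lambda(u_j),\qquad \dot w_j=v_j\big(\nabla\Phi_\lambda(u_j)-(p-1)\Phi_\lambda(u_j)u_j\big).$$
Since $\langle\nabla\Phi_\lambda(u),u\rangle=p\Phi_\lambda(u)$, the relation $v_j=s_j\|w_j\|$ persists, and (1) follows.

For the first two losses $\psi\le\ell$, so $\sum\lambda_i\le\mathcal L$. For the third, $\sum\lambda_i\le\sqrt{2\mathcal L}$. As $\mathcal L\le\ell(0)+o(1)$, we get $\sum\lambda_i\le2$. Hence $\log a_j$ has a bounded derivative, and the flow is global. ∎

**Proof of Lemma 2.** Gaussian concentration gives $\mathbb P(\|\xi\|>\delta)\le n^{-2}$.

We also use the VC inequality (Vershynin, 2018, Theorem 8.3.23, combined with the bounded differences inequality). Over a class of sets of VC dimension $d$, empirical and true probabilities differ by at most $C\sqrt{d/n}+z$, except with probability $e^{-2nz^2}$. Apply it with $z=\nu^{p-1}/2$ to the sets $\{Z=k,\ \xi\in S\}$, where $S$ is an intersection of at most two half-spaces. Here $d=O(D)$ and $\sqrt{D/n}\le\alpha\nu^{p-1}$, so all deviations are at most $\nu^{p-1}$.

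This proves (S1). It also proves (S2), because a standard Gaussian exceeds $1$ with probability more than $0.15$. For (S3), write
$$\xi_i[l]=\int_0^\delta\big(\mathbb 1_{\xi_i[l]\ge z'}-\mathbb 1_{-\xi_i[l]\ge z'}\big)\,dz' .$$
When $u[l]=0$, the two events $\{Z=k,\ \langle u,\xi\rangle\ge z,\ \pm\xi[l]\ge z'\}$ have equal probability by reflection. Their empirical probabilities thus differ by at most $2\nu^{p-1}$. Finally, integrating the empirical tail of $|\langle u,\xi\rangle|$ over $[0,\delta]$ gives (S4). ∎

From now on we assume (S1)–(S4).

**Proof of Lemma 3.** Since $u[l]=0$,
$$V^s_\lambda(u)[l]=p\sum_{i\in I_l}\lambda_i\langle u,\xi_i\rangle_+^{p-1}+sp\sum_iy_i\lambda_i\langle u,x_i\rangle_+^{p-1}\xi_i[l].$$
By (S2), the first term is at least $p\nu^{p-1}/(40K)$.

In the second term, replace $\lambda_i$ by $\phi_k(\langle u,\xi_i\rangle)/n$, at a cost of at most $p\delta\,\mathrm{Err}$. Subclass $k$ then contributes $\pm\frac pn\sum_{i\in I_k}g_k(\langle u,\xi_i\rangle)\xi_i[l]$, where $g_k(z)=\phi_k(z)(u[k]+z)_+^{p-1}$. The supremum and total variation of $g_k$ on $[-\delta,\delta]$ are at most $C$. Summation by parts and (S3) bound the contribution by $C\delta\nu^{p-1}$, which the first term absorbs. ∎

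## B Auxiliary Lemmas

### B.1 Alignment

Let $B_k$ be the cap of unit vectors within distance $r$ of $\mu_k$. Call $\lambda$ *admissible for $k$* if $\sum_i\lambda_i\le2$ and $\sum_{i\in I_k}\lambda_i\ge1/(4K)$.

We use two reference weight vectors: $\lambda^0_i=1/n$, when nothing has been fitted, and $\lambda^s_i=\mathbb 1_{y_i=s}/n$, when only class $s$ remains to be fitted.

**Lemma 4.** *There is $\kappa=\kappa(p,K)>0$ such that the following hold for each $k$, with $s=\chi_k$.*

*(a) If $\lambda$ is admissible for $k$, then $V=V^s_\lambda$ points into $B_k$ on its boundary, and*
$$\langle V(u)-V(u'),u-u'\rangle\le-\kappa\|u-u'\|^2\qquad(u,u'\in B_k).$$
*The field has a unique zero in $B_k$. This zero is $\mu_k+O(\delta)$ and maximizes $s\Phi_\lambda$ on $B_k$.*

*(b) Let $\gamma_k$ and $\gamma_k'$ be these maxima for $\lambda^0$ and $\lambda^s$. Both equal $1/K+O(\delta)$, and both maximizers have $u[l]>0$ for all $l\in\mathcal K_s$. On the sphere outside $\bigcup_{l\in\mathcal K_s}B_l$, both $s\Phi_{\lambda^0}$ and $s\Phi_{\lambda^s}$ are at most $\min(\gamma_k,\gamma_k')-\kappa$.*

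*(c) Almost surely $\gamma_1,\dots,\gamma_K$ are distinct. For each $k_0$, so are the numbers*
$$\tau(k_0,l)=\frac1{\gamma_{k_0}}+\frac{1-\gamma_l/\gamma_{k_0}}{\gamma_l'},\qquad \chi_l=-\chi_{k_0}.$$

*Proof.* (a) The Jacobian of $V$ in $\mathbb R^D$ is
$$s\sum_i\lambda_iy_i\Big(p(p-1)\langle u,x_i\rangle_+^{p-2}x_ix_i^\top-p\langle u,x_i\rangle_+^pI-p^2\langle u,x_i\rangle_+^{p-1}ux_i^\top\Big).$$
At $u=\mu_k$ and zero noise it equals $-p\big(\sum_{I_k}\lambda_i\big)(I+\mu_k\mu_k^\top)$, because $p>2$. For $\|u-\mu_k\|\le r$ and $\delta\le r$, it changes by $O(r^{\min(1,p-2)})$ in operator norm. This gives the contraction inequality.

Since $V(\mu_k)=O(\delta)$, the field points inward. Its flow therefore contracts $B_k$ to a single zero, at distance $O(\delta)$ from $\mu_k$. The flow increases $s\Phi_\lambda$, so the zero is a maximizer.

(b) For unit $u$,
$$s\Phi_{\lambda^0}(u)\le s\Phi_{\lambda^s}(u)=\frac1K\sum_{l\in\mathcal K_s}u[l]_+^p+O(\delta)\le\frac1K\max_{l\in\mathcal K_s}u[l]_+^{p-2}+O(\delta).$$
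Both functions equal $1/K+O(\delta)$ at $\mu_k$, and $u[l]<1-r^2/2$ outside $B_l$. This proves the estimates, after decreasing $\kappa$.

For either reference vector, Lemma 3 applies with constant $\phi_1,\dots,\phi_K$ and $\mathrm{Err}=0$. So $V(u)[l]>0$ whenever $l\in\mathcal K_s$ and $u[l]=0$. The trajectory from $\mu_k$ thus keeps $u[l]\ge0$. Its limit is the zero of $V$, where $u[l]=0$ is impossible.

(c) Condition on the subclass memberships and fix $k$. Multiply all points of subclass $k$ by $z^{1/p}$. The values of $z$ that preserve (S1) form an interval. On it, $\gamma_l$ and $\gamma_l'$ are maxima of affine functions of $z$, with slopes $1/K+O(r)$ if $l=k$ and $O(r)$ otherwise. Hence $\gamma_k-\gamma_l$ is strictly increasing for $l\ne k$.

Next let $l\ne k$ lie in the class of $k$, and let $k_0$ lie in the other class. By the chain rule and (b), the Lipschitz function $\tau(k_0,k)-\tau(k_0,l)$ has derivative $-K+O(r)<0$ almost everywhere.

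Each tie therefore occurs for at most one $z$. The sample has a density, so Fubini's theorem in polar coordinates shows that ties have probability zero. ∎

Say that neuron $j$ *covers* $k$ if $s_j=\chi_k$ and the flow of $V^{s_j}_{\lambda^0}$ carries $u_j(0)$ into the interior of $B_k$.

**Lemma 5.** *With probability at least $1-Ke^{-ch}$, every $k$ is covered by some neuron.*

*Proof.* Project $u=u_j(0)$ onto the span of the centers. The projection has a uniform direction, independent of its length, and its length exceeds $1/(2\sqrt D)$ with probability at least $1/2$. So with probability at least $c$,
$$s_j=\chi_k,\qquad u[k]\ge\frac1{2\sqrt{KD}},\qquad |u[l]|\le\frac{u[k]}2\quad(l\ne k).$$
Under these conditions $\nu\le C\delta\,u[k]$. For $i\in I_l$ and any $l$, with $e_i=\langle u,\xi_i\rangle$, we have
$$\big|\langle u,x_i\rangle_+^{p-1}-u[l]_+^{p-1}\big|\le C\big(u[k]^{p-2}|e_i|+|e_i|^{p-1}\big).$$
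Thus (S1) and (S4) give $\nabla\Phi_{\lambda^0}(u)=\frac pK\sum_l\chi_lu[l]_+^{p-1}\mu_l+O(\delta\,u[k]^{p-1})$. The vector $z=u/u[k]-\mu_k$ therefore obeys
$$\dot z=\frac pK\,u[k]^{p-2}\Big(\sum_{l\ne k}\chi_k\chi_l\,z[l]_+^{p-1}\mu_l-(1+O(\delta))z+O(\delta)\Big).$$
Since $z[l]_+^{p-1}\le2^{2-p}|z[l]|$, the bounds $|z[l]|\le\frac12$ persist. For the same reason, $\|z\|$ decreases at a rate bounded away from zero while $\|z\|\ge r/2$. Meanwhile $u[k]=(1+\|z\|^2)^{-1/2}$ increases, so all the conditions persist. As $\|u-\mu_k\|\le\|z\|$, the neuron covers $k$. Independence and a union bound finish the proof. ∎

### B.2 The leading neuron of a class

Put $L=\log(1/\epsilon)$, $m=1/\log L$ and $\Lambda_s=\sum_{y_i=s}\lambda_i$.

A *leader* of sign $s$, started at time $T\in[L,2KL]$, is a solution $(A,u)$ of (1), driven by the network's weights $\lambda(t)$, such that

- $A(T)=m$;
- $u(T)=\mu_{k_0}+O(\delta)$ for some $k_0\in\mathcal K_s$;
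- $u(T)[l]>0$ for all $l\in\mathcal K_s$.

Points and subclasses with label $s$ are its *own*, and the others are *foreign*. Define
$$E_k=\sum_{i\in I_k}\lambda_i\langle u,x_i\rangle_+^{p-1},\qquad E=\sum_kE_k,\qquad b_k(t)=m^{p/2}\,\mathbb 1_{k=k_0}+p\int_T^tA^{p/2}E_k ,$$
and let $\hat b=b/\|b\|$. Each $b_k$ is nonnegative and nondecreasing.

We repeatedly use the following *barrier principle*. Let $g$ be $C^1$, and let $\bar g$ be continuous and nondecreasing. If $g(T)\le\bar g(T)$, and $\dot g\le0$ whenever $g>\bar g$, then $g\le\bar g$ throughout. To see this, consider the last time of equality before a violation.

**Lemma 6.** *For all $t\ge T$, a leader satisfies*
$$A^{p/2}=(1+O(\delta))\|b\|,\qquad u=\sum_{k\in\mathcal K_s}\hat b_k\mu_k+O(\delta),\qquad \int_T^tE\le C\log\frac{2A(t)}m .$$
*Moreover, $\langle u,x_i\rangle=O(\delta)$ at foreign points, some own subclass has $\hat b_k\ge K^{-1/2}$, and $A(t')\ge(1-C\delta)A(t)$ for $t'\ge t$.*

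*Proof.* By (1), $\frac d{dt}(A^{p/2}u)=sA^{p/2}\nabla\Phi_\lambda(u)$. Integrating and using (S1),
$$A^{p/2}u=\sum_ks\chi_kb_k\mu_k+O(\delta\|b\|).$$
Taking norms gives the first estimate, and with it the near monotonicity of $A$.

For foreign $k$ and $i\in I_k$, we get $\langle u,x_i\rangle=-\hat b_k+O(\delta)$. So $\dot b_k=0$ whenever $b_k>C\delta\|b\|$, and the barrier principle gives $\hat b_k\le C\delta$. The claims about $u$ and $\hat b$ follow.

Finally, $\frac d{dt}\log\sum_kb_k\ge cE$, which gives the integral bound. ∎

The next lemma compares all the neurons of sign $s$ with a leader. For a fixed $\Delta>0$, define
$$e_s(t)=\sup_{\|x\|\le2}\Big|\sum_{s_j=s}a_j\langle u_j,x\rangle_+^p-A\langle u,x\rangle_+^p\Big|,$$
$$H_s=\sum_i\lambda_i\big(\langle u,x_i\rangle_++\epsilon^{\Delta/2}\big)^{p-2},\qquad J_s(t)=\int_T^t(H_s+\Lambda_s).$$

**Lemma 7.** *Suppose that at time $T$ the neurons of sign $s$ have total mass $m$, and that each has $\|u_j-u\|\le\epsilon^\Delta$ or $a_j\le\epsilon^\Delta$. There is $c_1=c_1(p,K)>0$ such that, for small $\epsilon$, $J_s(t)\le c_1\Delta L$ implies $e_s(t)\le\epsilon^{\Delta/2}$.*

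*Proof.* On the ball of radius $\epsilon^{\Delta/2}/2$ around $u$, both $V^s_\lambda$ and $\Phi_\lambda$ are $CH_s$-Lipschitz. For a neuron of the first kind, Grönwall's inequality gives $\|u_j-u\|\le\epsilon^\Delta e^{CJ_s}$, so it stays in this ball if $c_1$ is small. By (1), $\log(a_j/A)$ then changes by at most $2\epsilon^\Delta e^{CJ_s}$.

Since $s\Phi_\lambda\le C\Lambda_s$ on the sphere, every mass of sign $s$, including $A$, grows by a factor of at most $e^{CJ_s}$. Altogether $e_s\le Ch\epsilon^\Delta e^{CJ_s}\le\epsilon^{\Delta/2}$. ∎

### B.3 The leader absorbs its class

Put $A_0=2p(2/\beta)^p\log(1/\nu)$ and $A_*=4A_0/\beta$. By Assumption 1, $A_*\delta^p$ is as small as we wish. Write $Q_i=A\langle u,x_i\rangle_+^p$.

**Lemma 8 (Exponential and logistic loss).** *Suppose a leader satisfies the following on $[T,T']$.*

- **(H1)** *At own points, $|y_if_p(x_i)-Q_i|\le1+\delta A$.*
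- **(H2)** *Whenever $A\le A_*$, there is $\omega\in\{0,1\}$ such that $n\lambda_i$ is within $\nu^{p-1}$ of $\psi(Q_i)$ at own points and of $\omega\psi(-Q_i)$ at foreign points.*

*Then, for small $\epsilon$ and all $t\in[T,T']$,*
$$A\le C\log t,\qquad\int_T^t(E+\Lambda_s)\le M\log\log t.\tag{2}$$
*If also $t\ge T+\sqrt L$, then*
$$u=\bar\mu_s+O(\beta),\qquad A=(1+O(\beta))K_s^{p/2}\log(t-T),\qquad\Lambda_s\le(t-T)^{-3/4}.\tag{3}$$

*Proof.* We have $\psi(q)\le2e^{-q}$ for all $q$, and $\psi(q)\ge e^{-q}$ for $q\ge0$. Since $\psi$ is decreasing, (H1) gives
$$e^{-Q_i-1-\delta A}\le n\lambda_i\le2e^{-Q_i+1+\delta A}\qquad\text{at own points.}\tag{4}$$

*Step 1: the own coefficients equalize.* Work up to and including the first time, if any, at which an own coordinate of $u$ vanishes. Let $k,l$ be own subclasses and suppose that
$$b_k-b_l>\bar g:=\max\big(\beta\|b\|,\,2A_0^{p/2}\big).$$
By Lemma 6, $A\ge A_0$. Also, every $i\in I_k$ has $\langle u,x_i\rangle\ge z+\beta/2$, where $z=\max_{i\in I_l}\langle u,x_i\rangle_+$. From (4), (S2) and $u[l]\ge0$,
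$$E_k\le Ce^{-A(z+\beta/2)^p+\delta A},\qquad E_l\ge c\,\nu^{p-1}e^{-Az^p-\delta A}.$$
Hence $E_k/E_l\le C\nu^{1-p}e^{-A_0(\beta/2)^p/2}=C\nu<1$, so $\dot b_k\le\dot b_l$. The barrier principle gives $b_k-b_l\le\bar g$. When $A\ge A_*$ we have $\bar g=\beta\|b\|$, and therefore
$$A\ge A_*\quad\Longrightarrow\quad u=\bar\mu_s+O(\beta).\tag{5}$$

*Step 2: no own coordinate vanishes.* Suppose $u[l]$ is the first to do so. By (5), $A<A_*$ at that time. On $I_l$ and at foreign points we then have $Q_i\le A_*(C\delta)^p\le1$. By (H2), $n\lambda_i\ge\frac14$ on $I_l$.

Apply Lemma 3 with $\phi_k(z)=\psi(A(u[k]+z)_+^p)$ for own $k$, and $\phi_k(z)=\omega\min\{3,\psi(-A(u[k]+z)_+^p)\}$ for foreign $k$. The truncation is inactive on the sample, so $\mathrm{Err}\le C\nu^{p-1}$. Thus $\dot u[l]>0$, which is impossible at a first zero. So (5) holds on all of $[T,T']$.

*Step 3: growth.* If $A\ge A_*$, every own point has $\langle u,x_i\rangle\ge c$, so $\Lambda_s\le CE$. If $A<A_*$, the subclass with $\hat b_k\ge K^{-1/2}$ gives $E\ge1/M$ by (4). In both cases $\Lambda_s\le ME$.

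Put $q=K_s^{-p/2}A$. By (4) and (5),
$$M^{-1}e^{-(1+C\beta)q}\le\Lambda_s\le Me^{-(1-C\beta)q}.\tag{6}$$
By (1) and (6), $\dot q\le Cq\Lambda_s\le Me^{-(1-C\beta)q}$, with larger constants. Integration gives
$$q\le(1+C\beta)\log(1+t-T)+M.$$
Since $t\ge L$, this bound, Lemma 6 and $\Lambda_s\le ME$ prove (2).

The lower bound in (6), the near monotonicity of $A$, and (2) give
$$(t-T)\,e^{-(1+C\beta)q(t)}\le M\log\log t .$$
For $t-T\ge\sqrt L$ and small $\epsilon$, the right side is at most $(t-T)^\beta$. Hence $q\ge(1-C\beta)\log(t-T)$. Now (3) follows from (5) and (6). ∎

**Lemma 9 (Squared hinge loss).** *Assume $\delta^p\le\delta_0\nu^{p-1}$. Suppose a leader satisfies $|y_if_p(x_i)-Q_i|\le\nu^{p-1}$ at own points on $[T,T']$. Then on this interval,*
$$A\le C,\qquad A^{1/p}\hat b_k\le1+C\delta\quad(k\in\mathcal K_s),\qquad\int_T^t(E+\Lambda_s)\le M\log\log L.$$

*Proof.* Let $k$ be an own subclass and put $\bar g=(1+C\delta)\|b\|^{1-2/p^2}+C\delta\|b\|$, with $C$ large enough. If $b_k>\bar g$, Lemma 6 shows that all margins in $I_k$ exceed $1$, so $\dot b_k=0$. Also $b_k(T)\le\bar g(T)$, since $\|b(T)\|\le1$. The barrier principle gives
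$$\hat b_k\le(1+C\delta)A^{-1/p}+C\delta.$$
Some own subclass has $\hat b_k\ge K^{-1/2}$, so the first two claims follow.

Suppose $u[l]=0$ for an own subclass $l$. Then $n\lambda_i\ge\frac12$ on $I_l$. Apply Lemma 3 with $\phi_k(z)=\psi(A(u[k]+z)_+^p)$ for own $k$ and $\phi_k=0$ for foreign $k$. Here $\mathrm{Err}\le C\delta^{p-1}$, so $\dot u[l]\ge c\nu^{p-1}-C\delta^p>0$. Hence the own coordinates stay positive.

If every own point has $Q_i\ge\frac12$, then $\Lambda_s\le CE$. Otherwise some own subclass has all its margins at most $\frac34$, and (S2) gives $E\ge c\nu^{p-1}$. In both cases $\Lambda_s\le ME$, and Lemma 6 gives the integral bound. ∎

## C Proofs for Theorems 1 and 2

Choose $\delta_0$ and $h_0$ so that the conclusions of Lemmas 2, 4 and 5 hold with probability at least $1-\eta$. By symmetry, assume that the largest $\gamma_k$ is attained at $k_+\in\mathcal K_+$. Let $k_-$ minimize $\tau(k_+,\cdot)$ over $\mathcal K_-$.

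Fix $\Delta>0$ small in terms of $\kappa$ and the gaps in Lemma 4(c). It does not depend on the width or the initialization. Let $T_s$ be the first time at which the neurons of sign $s$ have total mass $m$, or $\frac32KL$ if that is earlier.

The first two phases are the same for all three losses.

### C.1 The first class escapes

Until $\min(T_+,T_-)$ we have $\lambda=\lambda^0+o(1)$, which is admissible for every $k$. Let $t_j$ be the first time at which $u_j$ lies in a cap $B_k$ with $\chi_k=s_j$, and assign neuron $j$ to this $k$. If there is no such time, put $t_j=\infty$ and assign it to any $k$ of its sign. By (1) and Lemma 4,
$$\log a_j(t)\le-2L+2\gamma_kt-2\kappa\min(t,t_j)+o(L).\tag{7}$$

If neuron $j$ covers $k$, then $t_j$ stays bounded as $\epsilon\to0$, by continuous dependence. By contraction, its distance to the maximizer in $B_k$ is then at most $e^{-\kappa(t-t_j)}+o(1)$. So (7) is an equality for this neuron.

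Since $\log m=o(L)$, it follows that
$$T_+=(1/\gamma_{k_+}+o(1))L<T_- .$$
At time $T_+$, (7) gives $a_j\le\epsilon^\Delta$ unless neuron $j$ is assigned to $k_+$ and $t_j\le L$. Because $T_+\ge3L/2$, contraction puts these remaining neurons within $\epsilon^{\kappa/2}\le\epsilon^\Delta$ of one another.

Take a neuron that covers $k_+$, and multiply its mass by the constant that makes it equal to $m$ at time $T_+$. By Lemma 4(a,b), the result $(A_+,u_+)$ is a leader, and Lemma 7 applies to it. Write $E^+$ for its function $E$.

### C.2 The second class escapes

The masses have bounded growth rates, so $T_--T_+\ge c\Delta L$.

**The positive neurons follow their leader.** Consider times $t\le T_-$ up to which $e_+\le\epsilon^{\Delta/4}$. On the sample we then have $f_p=A_+\langle u_+,\cdot\rangle_+^p+o(1)$. So Lemma 8 applies with $\omega=1$, or Lemma 9 applies. In either case (2) holds.

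For fixed $\zeta>0$, the inequality $z^{p-2}\le\zeta^{p-2}+z^{p-1}/\zeta$ gives
$$H_+\le C\zeta^{p-2}+CE^+/\zeta+o(1).$$
Thus $J_+\le C\zeta^{p-2}L+o(L)$, and $J_+=o(L)$ because $\zeta$ is arbitrary. Lemma 7 improves the assumed bound to $e_+\le\epsilon^{\Delta/2}$. By continuity, these estimates hold on all of $[T_+,T_-]$.

**The weights settle.** On this interval every negative point has margin at most $Cm$. So $n\lambda_i\ge\frac12$ there, and $\lambda$ is admissible for every $k\in\mathcal K_-$.

By (2), there is $t_*\in[T_+,T_++\sqrt L]$ at which $E^++\Lambda_+\le L^{-1/3}$. At that time, positive points have loss $o(1)$. Negative points have $\langle u_+,x_i\rangle_+^{p-1}\le2nL^{-1/3}$, while $A_+\le C\log L$, so their loss is $\ell(0)+o(1)$.

The total loss never increases, and until $T_-$ each negative point has loss at least $\ell(0)-o(1)$. Hence the individual losses stay within $o(1)$ of these values. On $[t_*,T_-]$ we obtain
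$$\lambda=\lambda^-+o(1),\qquad \max_{y_i=-1}A_+\langle u_+,x_i\rangle_+^p=o(1).\tag{8}$$

**A negative leader emerges.** We repeat the argument of C.1 for the negative neurons. Their caps are invariant and contracting on all of $[0,T_-]$, and the interval $[T_+,t_*]$ changes $\log a_j$ by only $o(L)$. So for $t\in[T_+,T_-]$,
$$\log a_j(t)\le-2L+2\gamma_kT_++2\gamma_k'(t-T_+)-2\kappa\min(t,t_j)+o(L),$$
with equality for covering neurons. The first three terms equal $2\gamma_k'\big(t-\tau(k_+,k)L\big)+o(L)$. Therefore
$$T_-=(\tau(k_+,k_-)+o(1))L=(K+O(\delta))L<\tfrac32KL .$$
At time $T_-$, each negative neuron either has mass at most $\epsilon^\Delta$ or entered $B_{k_-}$ by time $L$. Those of the second kind are within $\epsilon^\Delta$ of one another.

By (8), a neuron covering $k_-$ is within $o(1)$ of the maximizer for $\lambda^-$. After rescaling its mass we obtain a leader $(A_-,u_-)$, started at $T_-$, to which Lemma 7 applies.

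From now on, let
$$X_s=\max_{y_i=s}A_{-s}\langle u_{-s},x_i\rangle_+^p$$
measure the interference with class $s$. Lemma 6 gives $X_s\le C\delta^pA_{-s}$. At points of class $s$,
$$\big|y_if_p(x_i)-A_s\langle u_s,x_i\rangle_+^p\big|\le X_s+e_++e_- .\tag{9}$$
Since $H_s\le C(\Lambda_++\Lambda_-)$, we also have
$$J_\pm(t)\le o(L)+C\int_{T_-}^t(\Lambda_++\Lambda_-).\tag{10}$$

### C.3 Proof for Theorem 1

Put $T_1=T_-+\sqrt L$. Let $T'\le\exp(\epsilon^{-c_*})$ be maximal such that the following hold on $[T_-,T']$:

1. $e_\pm\le\epsilon^{\Delta/4}$;
2. $X_s\le\frac12+\delta A_s$ for both signs $s$;
3. $X_-\le\nu^p$ at times $t\le T_1$.

All three hold strictly at $T_-$, by C.2. We show that they hold strictly on $[T_-,T']$, which forces $T'=\exp(\epsilon^{-c_*})$.

**Lemma 8 applies to both leaders.** Conditions 1 and 2, with (9), give (H1). For the positive leader, (3) gives $A_+(T_-)\ge c\log L$. By near monotonicity, (H2) is vacuous after $T_-$. So (2) and (3) hold for this leader up to $T'$, and in particular $\Lambda_+\le(c\Delta L)^{-3/4}$ after $T_-$.

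This bound, condition 3 and (9) give (H2) for the negative leader, with $\omega=0$, up to $\min(T_1,T')$. If $T'>T_1$, then (3) gives $A_-(T_1)\ge c\log L$, and (H2) is vacuous afterwards.

**Condition 1.** By (2) and (10),
$$J_\pm\le o(L)+M\log\log t\le o(L)+Mc_*L.$$
Take $c_*=c_1\Delta/(2M)$. Lemma 7 then gives $e_\pm\le\epsilon^{\Delta/2}$.

**Condition 2.** If $t\ge T_s+\sqrt L$, then $A_s\ge c\log t$ by (3), while $A_{-s}\le C\log t$ by (2). Hence $X_s\le C\delta^pA_s<\delta A_s$. The only remaining case is $s=-1$ and $t\le T_1$, which condition 3 covers.

**Condition 3.** By (1), $\big\|\frac d{dt}(A_+^{1/p}u_+)\big\|\le CA_+^{1/p}E^+$. For $t\le T_1$ we have $X_-\le1$, and so
$$E^+\le C\Lambda_++A_+^{-(p-1)/p}\Lambda_- .$$
Also $c\log L\le A_+\le C\log L$ there. Applying (2) to the negative leader, we find that after time $T_-$ the vector $A_+^{1/p}u_+$ moves by at most
$$C(\log L)^{1/p}\sqrt L\,(c\Delta L)^{-3/4}+M(\log L)^{-(p-2)/p}\log\log L=o(1)$$
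up to time $\min(T_1,T')$. By (8), $X_-=o(1)$ on this interval.

**Conclusion.** For $2KL\le t\le\exp(\epsilon^{-c_*})$ we have $\log(t-T_\pm)=\log t+O(1)$. By (3) and condition 1, uniformly over $\|x\|\le1$,
$$\frac{f_p(x;\theta(t))}{\log t}=\sum_{s=\pm1}s\,(1+O(\beta))K_s^{p/2}\big\langle\bar\mu_s+O(\beta),x\big\rangle_+^p+o(1)=G^{(p)}(x)+O(\beta).$$
Our choice of $\beta$ makes the error at most $\eta$. ∎

### C.4 Proof for Theorem 2

Let $T'\le\infty$ be maximal such that $e_\pm\le\epsilon^{\Delta/4}$ and $X_\pm\le\nu^{p-1}/2$ on $[T_-,T')$. Both conditions hold strictly at $T_-$.

By (9), Lemma 9 applies to both leaders. It gives $A_\pm\le C$, and hence $X_\pm\le C\delta^p\le\nu^{p-1}/4$. It also gives
$$\int_{T_-}^{T'}(\Lambda_++\Lambda_-)\le M\log\log L.\tag{11}$$
By (10), $J_\pm=o(L)$, and Lemma 7 gives $e_\pm\le\epsilon^{\Delta/2}$. Both conditions have improved, so $T'=\infty$.

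By (1) and (11), every $\log a_j$ and $u_j$ has an integrable derivative. So $\theta(t)$ converges, and (11) forces the limit to have zero loss.

By (11), the loss is $o(1)$ at some time before $T_-+\sqrt L$, and hence at all times $t\ge2KL$. All margins are then at least $1-o(1)$. With (9) and Lemma 6, this gives $A_s^{1/p}\hat b_k\ge1-C\delta$ for each own subclass of each leader. Lemma 9 gives the matching upper bound. Therefore
$$A_s^{1/p}u_s=\sqrt{K_s}\,\bar\mu_s+O(\delta),$$
and $f_p=G^{(p)}+O(\delta)$ on the unit ball. ∎

### C.5 Proof for Corollary 1

At a center $\mu_k$ with label $s$ we have $sG^{(p)}(\mu_k)=1$. At the attacked center $x'=\mu_k-s(1+\rho)d_0/\sqrt K$,
$$sG^{(p)}(x')=(z-\rho)_+^p-z^p<0,\qquad z=(1+\rho)K_{-s}/K .$$
Both $f$ and $G^{(p)}$ are homogeneous of degree $p$ in $x$. So a positive multiple of $f$ is within $3^p\eta$ of $G^{(p)}$ on the ball of radius $3$, where $G^{(p)}$ is $C$-Lipschitz. For small $\eta$, the function $f$ thus has these two signs at $\mu_k+\xi$ and $x'+\xi$ whenever $\|\xi\|\le\delta$. That event has probability at least $1-n^{-2}$.

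For the second claim, take $\rho=1$ and $k\in\mathcal K_+$. Then $\|x'\|=1$ and $f(x')<0$, while $F^{(p)}(x')=(1-2/K)^p-K_-(2/K)^p$. ∎
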